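# Exact Sensitivity of Range Counting Queries in Fixed Dimension: An $n^{d-1/2+o(1)}$-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract—**The noise that the Laplace mechanism adds to a batch of queries is proportional to the sensitivity of the batch. Inan, Gursoy and Saygin bound the sensitivity of range queries through pairs of maximal cliques in a graph, and show that this graph does not determine the exact value. We compute the exact value for $n$ COUNT queries over any fixed number $d\ge2$ of attributes, where neighboring databases differ by the replacement of one record. The algorithm is deterministic and runs in time $n^{d-1/2+o(1)}$. The best bound that we know to follow from published algorithms is $O(n^d)$, so for two attributes the time drops from quadratic to $n^{3/2+o(1)}$. When the batch also contains other aggregates of sensitivity at most one, the same time suffices for an upper bound that is never larger than the clique bound. Finally, we reduce $(2d-1)$-clique detection to the exact problem. Under the combinatorial clique hypothesis, no combinatorial algorithm has a smaller exponent.

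**Index Terms—**Differential privacy, sensitivity, range queries, Monge property, weighted depth, clique problems.

## 1 Introduction

A statistical database should reveal aggregate facts and hide individual ones. Differential privacy [1] makes this precise: replacing one person's record by any other record must have little effect on the distribution of the released answers. The Laplace mechanism achieves this for a query set $Q$ with noise proportional to the sensitivity $S_{L_1}(Q)$, the largest total change that one replacement can cause.

A curator who underestimates $S_{L_1}(Q)$ loses the privacy guarantee, and one who overestimates it adds needless noise to every answer. Exact computation is NP-hard when the number of attributes is unbounded [2]. Inan, Gursoy and Saygin [3] therefore bound $S_{L_1}(Q)$ by the largest union of two maximal cliques in the intersection graph of the query ranges. They also give an exact formula for COUNT queries. They provide no algorithm for it, and they prove that it cannot be evaluated from their graph.

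This paper studies the cost of the exact value for $n$ queries on a fixed number $d$ of attributes. Trying all essentially different pairs of records can mean $\Theta(n^{2d})$ pairs. A better method regards a pair as one point in $2d$ dimensions and applies Chan's weighted depth algorithm [4], which takes $O(n^d)$ time. We save a further factor of $n^{1/2-o(1)}$.

### 1.1 Overview and contributions

Suppose that an analyst submits the following queries, whose pattern is taken from [3, Sec. 5.5].

- $Q1$: `SELECT COUNT(*) FROM T WHERE Age BETWEEN 18 AND 65 AND Hours BETWEEN 0 AND 60`
- $Q2$: `SELECT COUNT(*) FROM T WHERE Age BETWEEN 18 AND 30 AND Hours BETWEEN 0 AND 20`
- $Q3$: `SELECT COUNT(*) FROM T WHERE Age BETWEEN 40 AND 65 AND Hours BETWEEN 35 AND 60`

The maximal cliques are $\{Q1,Q2\}$ and $\{Q1,Q3\}$, so the clique bound is 3. The sensitivity is 2, because moving a record from the range of $Q2$ to that of $Q3$ leaves the answer to $Q1$ unchanged.

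Such cancellations have a useful structure. Once the relative order of the two records is fixed, the objective satisfies a Monge inequality. In any grid on the $2d$-dimensional space of pairs, we then need to search only an antichain of cells, which has one dimension fewer. The difficulty is that the boundaries of the queries may crowd into exactly those cells. We use Sperner's lemma to choose cell shapes that compensate for the crowding, and a vertex cover inequality to decide when to stop pruning.

Our contributions, for every fixed $d\ge 2$, are as follows.

- We compute the exact sensitivity of $n$ weighted COUNT queries in time $n^{d-1/2+o(1)}$. SUM queries are also allowed, over a constant number of nonnegative attributes that occur in no predicate (Th. 1 and Cor. 1).
- For the general query sets of [3], we compute the clique bound in the same time. We also compute a bound that is at least as tight and accounts for cancellation among the COUNT queries (Cor. 1).
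- We show that an exponent below $d-1/2$, even for unweighted COUNT queries with repetitions, would give an exponent below $2d-1$ for detecting a clique on $2d-1$ vertices (Th. 3).

Sec. 2 gives the background, and Sec. 3 states the main theorem and its consequences. Sec. 4 introduces the model on which the algorithm operates. Sec. 5 presents the algorithm and its analysis. Sec. 6 contains the lower bound and the limitations of our results. Related work is discussed in Sec. 7, and Sec. 8 concludes.

## 2 Preliminaries

### 2.1 Assumptions on the schema and the machine

The database is one table with attributes $A_1,\dots,A_d$. Each attribute ranges over a finite ordered set, identified with an interval of integers, and $\Omega$ is the product of these sets. The number $d$ is a constant, and all implied constants may depend on it.

Additions, subtractions and comparisons of input numbers take unit time, as does arithmetic on $O(\log n)$-bit integers. Logarithms are binary. For an integer $k$ we write $[k]=\{1,\dots,k\}$. For a condition $P$, we write $[P]$ for its 0/1 indicator.

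### 2.2 Differential privacy

**Definition 1 (Sensitivity).** Two databases are *neighbors* if replacing one record turns one into the other. The sensitivity of $Q$ is
$$S_{L_1}(Q)=\max_{\mathcal D,\mathcal D'\text{ neighbors}}\ \sum_{q\in Q}|q(\mathcal D)-q(\mathcal D')|.$$

Adding independent Laplace noise of scale $S_{L_1}(Q)/\varepsilon$ to each answer gives $\varepsilon$-differential privacy [1].

### 2.3 Two combinatorial tools

A set $\mathcal A\subseteq\mathbb Z^k$ is a *weak antichain* if none of its elements is strictly smaller than another in every coordinate. Let $\pi_l$ be the projection that deletes coordinate $l$.

**Fact 1 (Projection inequality [5, Th. 1.5]).** Every finite weak antichain $\mathcal A\subseteq\mathbb Z^k$ satisfies $|\mathcal A|\le\sum_{l=1}^k|\pi_l(\mathcal A)|$.

The second tool is Sperner's lemma [6], applied to the standard triangulation of a simplex [7].

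**Fact 2.** Let $\lambda\ge1$ be an integer. Label each $h\in\mathbb Z_{\ge0}^k$ satisfying $\sum_i h_i=\lambda$ by an index $l$ with $h_l>0$. Then there are $k$ such vectors with distinct labels, any two of which differ by at most 1 in each coordinate.

### 2.4 Statistical range queries

A statistical range query $q$ applies an aggregate to the records in a nonempty box of $\Omega$. We write $x\in q$ when record $x$ lies in this box. A *weighted* COUNT query multiplies its count by a number $w_q\ge0$. Throughout, $Q$ consists of $n$ queries, and repetitions are allowed. As in [2], [3], the *popularity set* of $x$ is $popSet(x)=\{q\in Q:x\in q\}$.

The endpoints of the queries divide each attribute into $O(n)$ intervals of indistinguishable values. After sorting the endpoints, we keep one value from each interval.

## 3 Sensitivity Analysis

Suppose that every single query changes by at most 1 between neighbors. The main bound of [3, Th. 2 and Cor. 2] is
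$$S_{L_1}(Q)\le \max_{x,y\in\Omega}|popSet(x)\cup popSet(y)|. \tag{1}$$
For COUNT queries, replacing the union by the symmetric difference gives equality [3, Th. 3]. We treat both expressions through one optimization problem.

### 3.1 Maximizing a pair score

**Definition 2 (Pair score).** Given reals $\alpha_q,\alpha'_q$ and $\gamma_q\ge0$ for each $q\in Q$, let
$$\Gamma(x,y)=\sum_{q\in Q}\Big(\alpha_q[x\in q]+\alpha'_q[y\in q]-\gamma_q[x\in q][y\in q]\Big).$$

**Theorem 1.** For every fixed $d\ge2$, the maximum of a pair score over $\Omega\times\Omega$ can be computed deterministically in time
$$n^{d-1/2}\cdot 2^{O(\sqrt{\log n\log\log n})}.$$
The coefficients are only added, subtracted and compared.

The proof occupies Sec. 4 and Sec. 5.

### 3.2 Consequences for sensitivity

**Corollary 1.** For fixed $d\ge2$, each of the following can be computed within the time of Th. 1.

(a) The exact sensitivity of a set of weighted COUNT queries.

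(b) The exact sensitivity of a set of weighted COUNT queries and SUM queries, if the summed columns are a constant number of additional attributes that have finite nonnegative domains and occur in no predicate.

(c) The right side of (1), and the number $B(Q)$ obtained from it by leaving out the COUNT queries that contain both $x$ and $y$. If every query changes by at most 1 between neighbors, then $S_{L_1}(Q)\le B(Q)$.

*Proof:* For $a,b\ge0$ we have
$$\big|a[x\in q]-b[y\in q]\big|=a[x\in q]+b[y\in q]-2\min(a,b)[x\in q][y\in q].$$
With $a=b=w_q$, this is the change in a weighted count when $x$ is replaced by $y$. Summing over $q$ gives a pair score, which proves (a).

In (b), the total change is a convex function of the summed columns of the two records. It is therefore maximized with each of these entries at an end of its domain. There are $O(1)$ such choices, and by the identity above each gives a pair score.

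For (1), take $\alpha_q=\alpha'_q=\gamma_q=1$. For $B(Q)$, change $\gamma_q$ to 2 for the COUNT queries. A query containing neither record keeps its answer, and so does a COUNT query containing both. Hence $S_{L_1}(Q)\le B(Q)$. □

Applying (a) with weights $w_q^2$ gives the square of the exact $L_2$ sensitivity, which calibrates Gaussian noise.

## 4 Threshold Modelling of a Query Set

We regard a pair of records as a point $z=(x,y)$ with $k=2d$ coordinates. Tab. 1 collects the notation of this section and the next.

| Symbol | Meaning |
|---|---|
| $N$, $L$ | Bound on the initial number of terms, and $L=\log N$ |
| $\lambda$ | $\lceil\sqrt{L\log L}\,\rceil$ |
| $a\lesssim b$ | $a\le 2^{O(\lambda)}b$ |
| $\nu_{ij}$ | Number of terms involving coordinates $i$ and $j$ |
| $(h,u)$ | Profile of a cell: its depths and its crowding |
| $(H,U)$ | Sum of the profiles along a path of the recursion |
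| $f_l(u)$ | Maximum $u$-weight of a forest on $[k]\setminus\{l\}$ |

TABLE 1: Notation

### 4.1 Instance generation

**Definition 3 (Instance).** An instance on $k$ coordinates consists of finite nonempty ordered sets $Z_1,\dots,Z_k$ and a function
$$F(z)=\sum_{i=1}^k\varphi_i(z_i)+\sum_T w_T\prod_{i\in S_T}[z_i>\theta_{T,i}]$$
on their product. Each $\varphi_i$ is stored as an array. Each *term* $T$ has a real weight $w_T$ and a set $S_T\subseteq[k]$ with $|S_T|\ge2$. Its threshold $\theta_{T,i}$ lies between two consecutive elements of $Z_i$.

For $i\ne j$, let $\nu_{ij}$ count the terms with $i,j\in S_T$. The *size* of the instance is the number of terms plus $\sum_i|Z_i|$. A threshold is *inside* an interval of $Z_i$ if it separates two elements of that interval.

An instance on $2d$ coordinates is *Monge* if, in the coordinatewise order,
$$F(x',y')-F(x',y)\le F(x,y')-F(x,y)\quad\text{whenever }x\le x',\ y\le y'. \tag{2}$$

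**Theorem 2.** In $O(n\log n)$ time one can build $2^d$ Monge instances of size $O(n)$ such that the largest of their maxima is $\max\Gamma$.

*Proof:* Choose for each attribute either its order or the reverse order. In the chosen orders, let $lo_q$ and $hi_q$ be the least and greatest corners of $q$. Put
$$F(x,y)=\sum_q\Big(\alpha_q[x\in q]+\alpha'_q[y\in q]-\gamma_q[x\ge lo_q][y\le hi_q]\Big).$$
Since $\gamma_q\ge0$, we have $F\le\Gamma$ everywhere, with equality when $x\le y$. Every pair satisfies $x\le y$ for one of the $2^d$ choices, so the claim about the maxima holds.

Now reverse the order of all coordinates of $y$. The factors $[x\ge lo_q]$ and $[y\le hi_q]$ are then nondecreasing functions of $x$ and $y$ respectively, and (2) follows. Finally, the indicator of an interval is a difference of two functions, each a threshold indicator or a constant. Expanding the products gives $O(1)$ terms per query. Summands with at most one factor are moved into the arrays by prefix sums. □

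Fix $N=\Theta(n)$, with $N\ge16$, that bounds the number of terms in these instances. Define $L$, $\lambda$ and $\lesssim$ as in Tab. 1. The choice of $\lambda$ ensures that
$$L^{O(1)}\lesssim1\qquad\text{and}\qquad(\lambda+1)^{O(L/\lambda)}\lesssim1. \tag{3}$$
To prove Th. 1, it suffices to maximize each instance in time $\lesssim N^{(k-1)/2}$.

### 4.2 Operations on instances

Sec. 4.2 and Sec. 4.3 apply to any constant $k\ge2$ and do not use (2).

*Restriction.* To restrict an instance to a product of intervals, replace by a constant each factor whose threshold is not inside its interval. Move the terms with at most one remaining factor into the arrays. The remaining thresholds divide each $Z_i$ into runs. From each run keep one element that maximizes $\varphi_i$. This is the simplification step of [4].

Restriction takes near-linear time and preserves the maximum over the product of intervals. The result has size $O(1+\sum\nu_{ij})$. Its function is the old function on a product of subsets, so it inherits (2). We assume that every instance, including the initial one, has been simplified in this way.

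*Positions.* Give the threshold $\theta_{T,i}$ the mass $\sum_{j\in S_T\setminus\{i\}}1/\nu_{ij}$. The total mass in coordinate $i$ is at most $k-1$. The *position* of $a\in Z_i$ is the mass of the thresholds below $a$, divided by $k$. Positions are nondecreasing and lie in $[0,1)$.

For an interval $I\subseteq[0,1)$, let $Z_i(I)$ be the set of elements with position in $I$. The thresholds inside $Z_i(I)$ have mass at most $k|I|$. Therefore
$$\#\{T:\ i,j\in S_T,\ \theta_{T,i}\text{ is inside }Z_i(I)\}\le k|I|\,\nu_{ij}. \tag{4}$$

*Merging.* The last operation removes an excess of terms on one pair of coordinates.

**Lemma 1.** Fix coordinates $p\ne p'$, and call a term *inner* if $S_T=\{p,p'\}$. Suppose that the thresholds of the other terms divide $Z_p$ and $Z_{p'}$ into $m$ and $m'$ runs. In time near-linear in the size plus $mm'$, one can build an instance with the same maximum, the same other terms, and at most $mm'$ inner terms.

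*Proof:* Let $\psi(a,b)$ be $\varphi_p(a)+\varphi_{p'}(b)$ plus the inner terms. The rest of $F$ depends on $(z_p,z_{p'})$ only through the block $B\times B'$ of runs containing it. We may thus replace elements by runs, and $\psi$ by the table of its block maxima. Taking differences writes this table as two arrays plus fewer than $mm'$ inner terms.

It remains to compute the table. Let $(a_0,b_0)$ be the least corner of a block, and let $g$ inner terms have both thresholds inside the block. On the block, $\psi(a,b)$ equals the sum of these $g$ terms plus
$$\psi(a,b_0)+\psi(a_0,b)-\psi(a_0,b_0).$$
The $g$ terms cut each of $B$ and $B'$ into at most $g+1$ pieces. We need the value $\psi(a_0,b_0)$, the maximum of $\psi(\cdot,b_0)$ on each piece of $B$, and the maximum of $\psi(a_0,\cdot)$ on each piece of $B'$.

Sweep over $b$ while storing $\psi(\cdot,b)$ in a segment tree with range addition and range maximum, and then sweep over $a$ in the same way. These two sweeps supply the required values for all blocks, at logarithmic cost per update and per value. One further sweep over the pieces of a block finds its maximum with $O(g+1)$ tree operations. Each inner term is counted in $g$ for at most one block, which gives the time bound. □

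### 4.3 Maximizing by splitting

Part (a) of the next lemma is the partition method of [4], [8], with a separate resolution for each coordinate. Part (b) permits one exceptional pair.

**Lemma 2.** Let $R_1,\dots,R_k$ and $E$ lie between 1 and $N^{O(1)}$.

(a) If $\nu_{ij}\le R_iR_j$ for all pairs, then $\max F$ can be computed in time $\lesssim\prod_iR_i$.

(b) Let $k\ge4$. Suppose that $R_p=1$, that $\nu_{pp'}\le R_{p'}E$, and that $\nu_{ij}\le R_iR_j$ for all other pairs. Let $i^*$ maximize $R_i$ over $i\notin\{p,p'\}$. Then $\max F$ can be computed in time
$$\lesssim\ \prod_iR_i+R_{p'}E+R_{p'}R_{i^*}\sqrt E .$$

*Proof:* Let $r=2^\lambda$, and round each $R_i$ up to a power of $r$. We maintain values $R'_i$, initially $R_i$. To *split* a coordinate $i$ with $R'_i>1$, divide $[0,1)$ into $kr$ equal intervals $I$. Restrict each current instance to each nonempty $Z_i(I)$, using its own positions, and divide $R'_i$ by $r$. By (4), every $\nu_{ij}$ falls by a factor of at least $r$.

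After $O(L/\lambda)$ splits all $R'_i$ equal 1. By (3), the number of instances at any moment is $\lesssim\prod_i(R_i/R'_i)$. Splitting an instance takes time $\lesssim$ its size. It therefore suffices to bound the total size at each moment, and to check that the final instances have constant size.

In (a), split in any order. Every instance has size $O(\prod_iR'_i)$, which proves the claim.

In (b), the pairs other than $\{p,p'\}$ contribute $\lesssim\prod_iR_i$ in the same way. We bound the contribution of $\nu_{pp'}$ in three phases.

First split $p'$ until $R'_{p'}=1$. During this phase $\nu_{pp'}\le R'_{p'}E$, so the total is $\lesssim R_{p'}E$.

From then on, let $\rho=\max_{i\notin\{p,p'\}}R'_i$. A term that involves $p$ or $p'$ and is not inner also involves a coordinate outside $\{p,p'\}$. Hence $m,m'=O(\rho)$ in Lemma 1. We apply that lemma whenever there are more than $mm'$ inner terms. This costs time $\lesssim$ the size, increases no $\nu_{ij}$, and maintains
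$$\nu_{pp'}=O(\min(E,\rho^2)).$$

In the second phase, split $i^*$ until the two largest values $R'_i$ outside $\{p,p'\}$ are equal. There are $\lesssim R_{p'}R_{i^*}/\rho$ instances, and $\min(E,\rho^2)\le\rho\sqrt E$. The total is $\lesssim R_{p'}R_{i^*}\sqrt E$.

In the third phase, always split a coordinate with the largest $R'_i$. The two largest values stay within a factor $r$ of each other, so $\rho^2\le r\prod_iR'_i$. The total is $\lesssim\prod_iR_i$. At the end $\rho=1$, and every instance has constant size. □

## 5 Computing Sensitivity Using the Threshold Model

Lemma 2(a) with $R_i=\sqrt N$ gives time $\lesssim N^{k/2}$. We now use (2) to save one factor $\sqrt N$. In this section $k=2d\ge4$, and the instance to be maximized is Monge.

### 5.1 Balanced cells

A *cell* is a tuple $(I_1,\dots,I_k)$ of half-open dyadic subintervals of $[0,1)$ with $|I_i|=2^{-h_i}$ and $\sum_ih_i=\lambda$. It represents the set $\prod_iZ_i(I_i)$. There are $2^{O(\lambda)}$ cells, and those with a given vector $h$ form a grid.

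For dyadic intervals $I,J$, let $\nu_{ij}(I,J)$ count the terms that have their $i$th threshold inside $Z_i(I)$ and their $j$th threshold inside $Z_j(J)$. Define the density
$$\delta_{ij}(I,J)=\frac{\nu_{ij}(I,J)}{k\,\nu_{ij}\,|I|\,|J|},$$
with value 0 if $\nu_{ij}=0$.

**Definition 4 (Crowding and profile).** The crowding $u_{ij}(I,J)$ is the least integer $u\ge0$ such that $\delta_{ij}(I',J')\le2^u$ for all dyadic $I'\supseteq I$ and $J'\supseteq J$. The profile of a cell is $(h,u)$, where $u_{ij}=u_{ij}(I_i,I_j)$.

Maximizing over larger rectangles is the device of the dyadic strong maximal function. Here it prevents the crowding from changing abruptly. By definition, after restriction to a cell the new counts satisfy
$$\nu_{ij}^{\rm new}\le k\,\nu_{ij}\,2^{u_{ij}-h_i-h_j}. \tag{5}$$

**Lemma 3.** Let $|I|=2^{-a}$ and $|J|=2^{-b}$, with $a,b\le\lambda$.

(i) $u_{ij}(I,J)\le\min(a,b)$.

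(ii) Replacing $I$ or $J$ by one of its halves increases $u_{ij}(I,J)$ by 0 or 1.

(iii) For fixed $I$, $b$ and $v$, at most $2(\lambda+1)^22^{b-v}$ intervals $J$ have $u_{ij}(I,J)=v$.

*Proof:* By (4), for any $I'$ the average of $\delta_{ij}(I',J')$ over all dyadic $J'$ of a given length is at most 1. In particular $\delta_{ij}(I',J')\le1/|J'|$. The same holds with the coordinates exchanged, which proves (i).

Halving an interval enlarges the family of rectangles in Def. 4. Each new rectangle is half of an old one, so it has at most twice the density of that one. This proves (ii).

Part (iii) is trivial for $v=0$. For $v\ge1$, some $I'\supseteq I$ and $J'\supseteq J$ have density above $2^{v-1}$. There are at most $(\lambda+1)^2$ choices of $I'$ and of the length of $J'$. For each choice, the bound on the average shows that the qualifying intervals $J'$ have total length at most $2^{1-v}$. □

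For nonnegative weights $u$ on the pairs of $[k]$, let $f_l(u)$ be the maximum weight of a forest on $[k]\setminus\{l\}$. For a profile $(h,u)$, put
$$b_l=\sum_{i\ne l}h_i-f_l(u),\qquad b_{\min}=\min_l b_l .$$

**Definition 5 (Balanced cell).** A cell is balanced if at least one of the following holds.

- (B1) $b_l\le b_{\min}+6k$ for every $l$.
- (B2) Some $l$ has $b_l=b_{\min}$ and $h_l=0$.

**Lemma 4.** Every point of $\prod_iZ_i$ lies in a balanced cell.

*Proof:* For each vector $h$, exactly one cell of its grid contains the point. Write $b_l(h)$ for the values of that cell, and label $h$ by an index $l$ minimizing $b_l(h)$. If some $h$ receives a label $l$ with $h_l=0$, its cell satisfies (B2).

Otherwise Fact 2 gives vectors $h^1,\dots,h^k$, where $h^l$ has label $l$. Compare any two of them with their coordinatewise maximum. Lemma 3(ii) shows that their crowding values differ by at most 2 on each pair. Hence each $b_l$ differs between them by at most $(k-1)+2(k-2)\le3k$. For all $l,l'$ we obtain
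$$b_l(h^1)\le b_l(h^l)+3k\le b_{l'}(h^l)+3k\le b_{l'}(h^1)+6k .$$
So the cell of $h^1$ satisfies (B1). □

### 5.2 Pruning with the Monge inequality

Write a nonempty cell as $\sigma\times\tau$, where $\sigma$ is its $x$-part and $\tau$ its $y$-part. Let $\sigma^-$ and $\sigma^+$ be the least and greatest corners of $\sigma$. Let $\tau_>$ be the box of all $y$ lying strictly above $\tau$ in every coordinate, and define $\tau_<$ likewise. For a box $B$, put $V(x,B)=\max_{y\in B}F(x,y)$, with value $-\infty$ if $B$ is empty.

**Definition 6 (Surviving cell).** A nonempty cell survives if
$$V(\sigma^+,\tau)\ge V(\sigma^+,\tau_>)\qquad\text{and}\qquad V(\sigma^-,\tau)>V(\sigma^-,\tau_<).$$

This test involves only maximizations over $d$ coordinates.

**Lemma 5.** (i) Some balanced surviving cell contains a maximizer of $F$.

(ii) The surviving cells of any one grid, indexed by their integer coordinates, form a weak antichain.

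*Proof:* (i) Take a maximizer $(x^*,y^*)$ in which $y^*$ is minimal among the maximizers of $F(x^*,\cdot)$. By Lemma 4 it lies in a balanced cell $\sigma\times\tau$. For $y\in\tau_>$, inequality (2) gives
$$F(\sigma^+,y)-F(\sigma^+,y^*)\le F(x^*,y)-F(x^*,y^*)\le0 .$$
For $y\in\tau_<$, inequality (2) and the minimality of $y^*$ give
$$F(\sigma^-,y^*)-F(\sigma^-,y)\ge F(x^*,y^*)-F(x^*,y)>0 .$$
Hence the cell survives.

(ii) Suppose that $\sigma_1\times\tau_1$ lies strictly below $\sigma_2\times\tau_2$ in every coordinate and that both survive. Let $y_1$ attain $V(\sigma_1^+,\tau_1)$, and let $y_2$ attain $V(\sigma_2^-,\tau_2)$. Then $y_2\in(\tau_1)_>$ and $y_1\in(\tau_2)_<$, so
$$F(\sigma_1^+,y_2)-F(\sigma_1^+,y_1)\le0<F(\sigma_2^-,y_2)-F(\sigma_2^-,y_1).$$
Since $\sigma_1^+\le\sigma_2^-$ and $y_1\le y_2$, this contradicts (2). □

**Lemma 6.** At most $(\lambda+1)^{O(1)}2^{b_{\min}}$ balanced surviving cells have a given profile.

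*Proof:* Let $\mathcal A$ be the set of these cells. Fix $l$, take a forest attaining $f_l(u)$, and root each of its trees. We count $\pi_l(\mathcal A)$ by choosing the intervals from the roots downward. A root $i$ has $2^{h_i}$ choices. By Lemma 3(iii), a child $j$ of $i$ has at most $2(\lambda+1)^22^{h_j-u_{ij}}$ choices. Thus
$$|\pi_l(\mathcal A)|\le(\lambda+1)^{O(1)}2^{b_l}.$$
If the profile satisfies (B1), the claim follows from Lemma 5(ii) and Fact 1. If it satisfies (B2) with index $l$, there is only one choice of $I_l$. Then $\pi_l$ is injective on $\mathcal A$, and $b_l=b_{\min}$. □

### 5.3 A stopping rule

The algorithm will recurse into the balanced surviving cells and finish with Lemma 2. To use that lemma, we must convert the accumulated crowding of pairs into resolutions of single coordinates.

For a graph $G$ on $[k]$, define numbers $c_i(G)$ as follows. In a component with at least three vertices, leaves receive 0, neighbors of leaves receive 1, and all other vertices receive $1/2$. Vertices of smaller components receive 0. Let $e_{ij}(G)$ be 1 if $\{i,j\}$ is a component of $G$, and 0 otherwise.

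For nonnegative integer weights $U$ on pairs, let $G_a$ be the graph of the pairs with $U_{ij}\ge a$. Define
$$c_i(U)=\sum_{a\ge1}c_i(G_a),\qquad e_{ij}(U)=\sum_{a\ge1}e_{ij}(G_a).$$

**Lemma 7.** The numbers $c_i=c_i(U)$ and $e_{ij}=e_{ij}(U)$ have the following properties.

(i) $U_{ij}\le c_i+c_j+e_{ij}$, and the pairs with $e_{ij}>0$ form a matching.

(ii) For every $l$, $\ \sum_{i\ne l}c_i+\sum_{\{i,j\}\not\ni l}e_{ij}\le f_l(U)$.

(iii) $\sum_ic_i\le\frac12\sum_i\max_{j\ne i}U_{ij}$.

(iv) Increasing one weight by 1 changes each $c_i$ by at most 1.

*Proof:* Every edge $ij$ of a graph $G$ satisfies $c_i(G)+c_j(G)+e_{ij}(G)\ge1$. Summing over the graphs $G_a$ gives the inequality in (i). If $\{i,j\}$ is a component of $G_a$, then no other edge meets $i$ or $j$ in any $G_{a'}$ with $a'\ge a$. So the pairs with $e_{ij}>0$ are disjoint. Part (iv) holds because only one graph $G_a$ changes.

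In a graph $G$, pair each vertex of value 1 with one of its adjacent leaves. These pairs are disjoint and have average value $1/2$, and every other vertex has value at most $1/2$. Hence a vertex set $K$ has total value $c(K)\le|K|/2$ whenever it contains the partner of each of its vertices of value 1. Applying this to the non-isolated vertices of each $G_a$ proves (iii).

For (ii), Kruskal's algorithm shows that $f_l(U)=\sum_{a\ge1}\sum_K(|K|-1)$, where $K$ ranges over the components of $G_a-l$. It therefore suffices to show, for one graph $G$, that each component $K$ of $G-l$ contributes at most $|K|-1$ to the left side. There are four cases.

- If $|K|=1$, its vertex has degree at most 1 in $G$ and has value 0.
- If $K$ is a two-vertex component of $G$, it contributes exactly 1, through $e_{ij}$.
- In the remaining cases $|K|\ge2$ and $K$ contributes $c(K)$. If no vertex of value 1 in $K$ has partner $l$, then $c(K)\le|K|/2\le|K|-1$.
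- Otherwise $l$ is a leaf and $K\cup\{l\}$ is a component of $G$. Then $c(K)\le(|K|+1)/2$, which suffices for $|K|\ge3$. For $|K|=2$ the component is a path on three vertices, and $c(K)=1$. □

### 5.4 The algorithm

Alg. 1 is called on each instance of Th. 2 with $H=0$ and $U=0$.

**Algorithm 1** Maximizing a Monge instance

```
1: function SEARCH(instance F, depths H, crowding U)
2:     t_i ← L/2 − H_i + c_i(U) for each i in [k]
3:     if some t_i ≤ 0 then
4:         return max F, computed by Lemma 2
5:     compute the positions and the cell profiles of F
6:     best ← −∞
7:     for each nonempty balanced cell, with profile (h, u) do
8:         if the cell survives (tested by Lemma 2(a)) then
9:             F' ← restriction of F to the cell
10:            best ← max(best, SEARCH(F', H + h, U + u))
11:    return best
```

The parameters passed to Lemma 2 in steps 4 and 8 are specified in the proof below.

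*Proof of Theorem 1:* Restriction preserves (2) and the maximum over the cell. By Lemma 5(i), one of the recursive calls retains the maximum of $F$. So the algorithm is correct provided that it terminates. We bound the depth, the number of calls, and the work in each call.

**Depth.** At depth $s$ we have $\sum_iH_i=s\lambda$. Lemma 3(i) gives $U_{ij}\le\min(H_i,H_j)$, so $\sum_ic_i\le s\lambda/2$ by Lemma 7(iii). A call that reaches step 5 therefore satisfies
$$0<\sum_it_i\le kL/2-s\lambda/2 .$$
Hence the depth is $O(L/\lambda)$, and $k^s\lesssim1$ in every call. By Lemma 7(iv), each $t_i$ changes by $O(\lambda)$ from a call to its child. Since all $t_i$ are positive in a call that has children, every call satisfies
$$t_i\ge-O(\lambda)\quad\text{for all }i. \tag{6}$$

**Number of calls.** Group the calls by the sequence of profiles leading to them. A profile has $O(1)$ entries in $\{0,\dots,\lambda\}$, so by (3) the number of groups is $\lesssim1$. The calls in a group share $H$ and $U$, and hence share the number
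$$\beta=\max_l\Big(\sum_{i\ne l}(L/2-H_i)+f_l(U)\Big).$$

Let $l$ attain this maximum. Apply Lemma 6 to each profile of the sequence, using $b_{\min}\le b_l$. The function $f_l$ is a maximum of linear functions, so it is subadditive. The values $b_l$ along the sequence therefore add up to at most $\sum_{i\ne l}H_i-f_l(U)$. By (3), the number of calls in the group is
$$\lesssim 2^{\sum_{i\ne l}H_i-f_l(U)}=N^{(k-1)/2}\,2^{-\beta}. \tag{7}$$
It remains to show that each call takes time $\lesssim2^\beta$, excluding its recursive calls.

**Size of an instance.** Put $t_i^+=\max(t_i,0)$. At depth $s$, repeated use of (5) followed by Lemma 7(i) gives
$$\nu_{ij}\le k^s\,2^{L-H_i-H_j+U_{ij}}\le k^s\,2^{t_i^++t_j^++e_{ij}}. \tag{8}$$
For $S\subseteq[k]$, define
$$W(S)=\sum_{i\in S}t_i^++\sum_{\{i,j\}\subseteq S}e_{ij}.$$
If $S$ omits some index $l$, then $W(S)\le W([k]\setminus\{l\})$. By (6) and Lemma 7(ii), the latter is at most $\beta+O(\lambda)$. Thus
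$$2^{W(S)}\lesssim2^\beta\quad\text{for every proper subset }S\text{ of }[k]. \tag{9}$$
Taking $S=\{i,j\}$ shows that the instance has size $\lesssim2^\beta$. All $t_i^+$ and $e_{ij}$ are $O(L)$, so the parameters chosen below are $N^{O(1)}$, as Lemma 2 requires.

**Calls that reach step 5.** Computing all profiles and restrictions takes $2^{O(\lambda)}$ near-linear passes over the instance. Each value $V(x,B)$ in Def. 6 is the maximum of an instance on the set $Y$ of the $d$ coordinates of $y$. The counts of that instance also obey (8). Apply Lemma 2(a) with
$$R_i=k^s\,2^{\,t_i^++\frac12\sum_{j\in Y\setminus\{i\}}e_{ij}}\qquad(i\in Y).$$
The product of these numbers is $\lesssim2^{W(Y)}\lesssim2^\beta$. There are $2^{O(\lambda)}$ values to compute, so the call takes time $\lesssim2^\beta$.

**Calls that stop at step 4.** Choose $p$ with $t_p\le0$, and write $e_i=\sum_{j\ne i}e_{ij}$. Set $R_p=1$. If $p$ has a partner $p'$ in the matching of Lemma 7(i), set
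$$R_{p'}=k^s2^{t_{p'}^+},\qquad E=2^{e_{pp'}}.$$
For every other index set $R_i=k^s2^{t_i^++e_i/2}$. In either case,
$$\prod_iR_i\lesssim2^{W([k]\setminus\{p\})}\lesssim2^\beta .$$

If $p$ is unmatched, (8) gives the hypothesis of Lemma 2(a), and we are done. If $p$ is matched, (8) gives the hypotheses of Lemma 2(b). The second term in that lemma is $R_{p'}E\lesssim2^{W(\{p,p'\})}$. The third satisfies
$$R_{p'}R_{i^*}\sqrt E\ \lesssim\ 2^{\,t_{p'}^++t_{i^*}^++e_{i^*}/2+e_{pp'}/2}\ \le\ 2^{\frac12W([k]\setminus\{p\})+\frac12W(\{p,p',i^*\})},$$
because $i^*$ is not matched to $p$. Since $k\ge4$, the set $\{p,p',i^*\}$ is a proper subset of $[k]$. So (9) shows that both terms are $\lesssim2^\beta$.

Multiplying by (7) and summing over the groups gives total time $\lesssim N^{(k-1)/2}=N^{d-1/2}$. Together with Th. 2, this proves Th. 1. □

## 6 Limits to Further Improvement

### 6.1 A reduction from clique detection

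In [3], clique algorithms are used to bound sensitivity. The next theorem goes in the opposite direction. It builds on the encoding of graphs by boxes in [9], and on the folklore fact that adding a suitable bilinear function makes any matrix Monge.

**Theorem 3.** Fix $d\ge2$. From a graph $G$ on $m$ vertices one can construct, in $O(m^2)$ time, an integer $\Theta$ and a list $Q$ of $O(m^2)$ unweighted COUNT queries on $d$ attributes, possibly with repetitions, such that $S_{L_1}(Q)\ge\Theta$ if and only if $G$ has a clique on $2d-1$ vertices.

*Proof:* Let $k=2d$ and $M=km$. For $a,b\in[M]$, let $\operatorname{adj}(a,b)$ be 1 if $a,b\le m$ are adjacent vertices, and 0 otherwise. On $[M]^k$ define
$$\Psi(z)=2\sum_{1\le i<j\le k-1}\operatorname{adj}(z_i,z_j)-2\Big(\sum_{i=1}^kz_i-M\Big)^2 .$$
For any $z_1,\dots,z_{k-1}\in[m]$, some $z_k\in[M]$ makes the square vanish. Hence $\max\Psi\ge(k-1)(k-2)$ exactly when $G$ has a clique on $k-1$ vertices.

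By taking differences, write $\Psi$ as a constant plus an integer combination of the indicators $[z_i\le a]$ and $[z_i\le a][z_j\le b]$, where $i<j$ and $a,b<M$. The coefficient of a product is a mixed second difference of $\Psi$. The square contributes $-4$ to it, and the adjacency part contributes an even integer in $[-4,4]$. So this coefficient is an even integer in $[-8,0]$. Each of the $O(M)$ single indicators has coefficient $O(M)$. The absolute values of all these coefficients thus add up to $O(M^2)$.

Let each attribute range over the ordered set $\{-M,\dots,-1,1,\dots,M\}$. Let $\Omega^-$ and $\Omega^+$ be the boxes in which all attributes are negative and positive, respectively. Identify $z=(x,y)$ with the pair of records $-x\in\Omega^-$ and $y\in\Omega^+$. A query *contributes* 1 if it contains exactly one of the two records, and 0 otherwise. In particular, a box within $\Omega^-$ or $\Omega^+$ contributes its own indicator. We realize $\Psi$ in three steps.

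1. Suppose $i\le d<j$. The query with conditions $A_i\ge-a$ and $A_{j-d}\le b$ contributes
$$[z_i\le a]+[z_j\le b]-2[z_i\le a][z_j\le b].$$
At most four copies give the required product. We subtract the extra single indicators from the part of $\Psi$ still to be realized.

2. Suppose $i$ and $j$ belong to the same record. We use
$$-[z_i\le a][z_j\le b]=[z_i\le a][z_j>b]-[z_i\le a].$$
The first expression on the right is contributed by a box within $\Omega^-$ or $\Omega^+$.

3. Only single indicators remain. Those with positive coefficients are contributed by boxes within $\Omega^-$ or $\Omega^+$. For the others we use $-[z_i\le a]=[z_i>a]-1$.

We obtain $n_0=O(M^2)$ queries whose total contribution is $\Psi(z)+C\ge0$, for a known integer $C$.

Finally, add $n_0+1$ copies of each of the boxes $\Omega^-$ and $\Omega^+$. A pair with one record in each box now has total at least $2(n_0+1)$. Any other pair is separated by at most one of the two boxes, so its total is at most $2n_0+1$. Therefore
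$$S_{L_1}(Q)=2(n_0+1)+C+\max\Psi,$$
and we take $\Theta=2(n_0+1)+C+(k-1)(k-2)$. □

The *combinatorial clique hypothesis* (see [10]) states that, for every fixed $c\ge3$ and $\eta>0$, no combinatorial algorithm detects a $c$-clique in an $m$-vertex graph in time $O(m^{c-\eta})$. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and related algebraic methods. Neither Alg. 1 nor the reduction uses such methods.

**Corollary 2.** Under the combinatorial clique hypothesis, for every fixed $d\ge2$ and $\eta>0$, no combinatorial algorithm computes the exact sensitivity of $n$ COUNT queries in time $O(n^{d-1/2-\eta})$.

*Proof:* By Th. 3, such an algorithm would detect a $(2d-1)$-clique in time $O(m^2+m^{2d-1-2\eta})$. □

### 6.2 Limitations of our results

Cor. 2 does not exclude faster algebraic algorithms, which do exist for clique detection [11]. Th. 1 is asymptotic: its hidden constants grow quickly with $d$, and we have not implemented it. For MIN and MAX queries, and for SUM queries outside Cor. 1(b), we obtain only the upper bound of Cor. 1(c).

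## 7 Related Work

**Sensitivity of range queries.** Xiao and Tao [2] introduced popularity as a way to bound sensitivity and proved the exact problem NP-hard. The work closest to ours is [3], from which we take the query model, the bound (1) and the symmetric difference formula. Alg. 1 uses the coordinates of the ranges, so the negative result of [3] about intersection graphs does not apply to it. Smith et al. [12] study the maximum overlap of more general predicate queries and bound it by clique and chromatic numbers. Maximum overlap concerns a single record and does not capture the cancellation caused by a replacement.

**Depth of boxes.** The partition of Overmars and Yap [8] and the simplification technique of Chan [4] underlie Sec. 4. Chan's method finds the maximum weighted depth of $n$ boxes in $k\ge3$ dimensions in $O(n^{k/2})$ time. Fernández Goycoolea et al. [13] apply it with coefficients $(w,w,-2w)$ to a different problem, in which two rectangles are chosen to cover weighted points. They show that this coefficient pattern, with arbitrary factor boxes and signed weights, is as hard as general weighted depth. Our saving uses two further facts: both records are tested against the same box, and $\gamma_q\ge0$. Reductions from clique problems to depth problems appear in [9], [14].

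**Monotonicity and counting.** That inequalities such as (2) make optimal choices monotone is classical [15], and it is the basis of matrix searching [16]. Lemma 5 is a version of this principle for cells. Counting tuples along a forest after grouping them by degree, as in Lemma 6, is familiar from join processing [17]. The projection inequality is due to Engel, Mitsis, Pelekis and Reiher [5]. To our knowledge, the use of balanced cells together with the stopping rule of Sec. 5.3 is new.

## 8 Conclusion

For every fixed $d\ge2$, the exact sensitivity of $n$ range counting queries can be computed in time $n^{d-1/2+o(1)}$. The Laplace mechanism can thus be calibrated for these queries without the slack of the clique bounds. Under the combinatorial clique hypothesis, the exponent is the best possible for combinatorial algorithms. We leave open whether the same exponent can be reached for sums over attributes that also occur in predicates.
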